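# Fix Representation and Fairness Together: When Tuned Group Weights Can Beat Importance Weighting Under Subpopulation Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under subpopulation shift, an oracle can improve on importance weighting by shrinking the group weights toward the training mixture. We ask when weights *chosen from the data* can do so for every pair of group populations. For quadratic risks with Gaussian noise, including fixed-design least squares, we give an exact finite-sample answer in terms of a spectrum $q_1\ge\dots\ge q_d>0$ computed from the design. (i) Some shrinkage rule dominates importance weighting if and only if $q_1<q_2+\dots+q_d$. (ii) If the weight may also overshoot the target proportion, the condition becomes $q_j<q_{j+1}+\dots+q_d$ for *some* $j$. (iii) Tuning a demographic parity tolerance alone never dominates. Tuning it jointly with the weight does, for every spectrum with $d\ge3$ and every parity direction outside one line. The joint fit has smaller target risk at every parameter and no larger disparity on any sample. We also determine when a scalar multiple of a heteroscedastic normal vector can improve on that vector. The classical Bock–Brown condition is necessary for all nonnegative shrinkage factors, but not for signed ones.

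## 1 Introduction

When a group is scarcer in training data than in deployment, importance weighting (IW) restores the intended objective at a cost in variance. Asiaee and Aryan (2026) balance these effects by moving the group weight from the target proportion toward the training proportion. They compare this correction to James–Stein estimation and propose it as the baseline for evaluating fairness methods.

The best amount of shrinkage depends on how much the groups differ, which is unknown. Consider an analyst who selects it by cross-validation and then adds a parity constraint. The James–Stein analogy suggests that the first step can be made harmless whatever the groups look like, while the second should cost accuracy. This raises the question:

> *Which controls of a fair learning pipeline, the group weight or the fairness tolerance, can be tuned from data so as to beat importance weighting on every population?*

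The answer depends on whether certain eigenvalues can be the side lengths of a polygon. For some designs neither control works alone, yet the two work together.

**Why this matters for fairness evaluation.** A corrected baseline is meant to remove apparent free lunches. For the designs just mentioned, every tuned reweighting either equals IW or is worse than IW on some population. A fairness-constrained fit nevertheless beats IW on all populations. Population mismatch cannot explain this gain, because IW has none.

**Contributions.**

1. **Exact conditions for safe reweighting** (Theorem 4.3). We characterize when a data-driven weight dominates IW, both for shrinkage and for unrestricted weights. The impossibility statements cover all measurable, possibly randomized, selection rules.
2. **Scalar shrinkage without symmetry** (Corollary 4.4). The same two conditions settle the corresponding question in the normal means problem.
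3. **A free lunch that survives correction** (Theorem 5.2). An explicit joint choice of weight and tolerance lowers risk everywhere and never raises disparity.
4. **Three groups suffice** (Theorem B.1). For mean estimation with at least three groups and $d\ge3$, reweighting alone can dominate for every covariance. It may have to leave the segment between the two mixtures.

Complete proofs are in Appendices A and B.

**Distinction from classical shrinkage results.** It is known that IW is inadmissible among *all* estimators when $d\ge3$: one can shrink different coordinates by different amounts (Berger, 1976). A group weight is a single scalar and cannot do that. The sufficiency half of (i) is also an adaptation of a standard argument. Our contributions are the two impossibility results, the overshooting rule, and the joint and multi-group rules.

## 2 Related Work

**Weights under subpopulation shift.** Tempering importance weights to reduce variance goes back to Shimodaira (2000). Holstege et al. (2025) derive an approximately optimal group weight in a regression model and estimate weights by bi-level optimization. Asiaee and Aryan (2026) obtain a shrinkage weight by minimizing a risk bound. Both optimal weights depend on unknown quantities. We account exactly for the cost of selecting the weight.

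**Combining biased and unbiased estimators.** Green and Strawderman (1991) and Chen, Owen and Shi (2015) prove Stein-type dominance for such combinations. With unequal variances, the usual sufficient condition for a scalar weight is that a trace exceed twice a largest eigenvalue (Hansen, 2016; Cheng, Liao and Shi, 2019; Yang, Dempsey and Mukherjee, 2026). This is condition (P) below.

**Heteroscedastic normal means.** The closest converse we know is due to Bock (1975) and Brown (1975); see Tan (2015, Section 2). If $X\sim N(\theta,\Sigma)$ and $\operatorname{tr}\Sigma\le2\lambda_{\max}(\Sigma)$, then no nontrivial estimator $(1-t)X$ with $t$ a function of $X^\top\Sigma^{-1}X$ is minimax. We allow every function $t(X)$, and the answer then depends on whether $t$ may change sign.

**Accuracy gains from fairness.** Blum and Stangl (2020) and Maity et al. (2021) show that fairness constraints can repair a biased training distribution. Our gain is measured against an unbiased estimator. It also differs from shrinkage toward parameter restrictions (Hansen, 2016), where dominance needs at least three restrictions. Parity supplies only one.

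**Techniques.** We use Stein's (1981) identity, the limiting Bayes method of Blyth (1951), and Brown's (1971) idea of expressing Bayes improvement as an energy of the marginal density. Our energy involves only one directional derivative, and the main work is to construct priors adapted to it. The joint rule moves an eigenvalue by a rank-one term, a simple case of pole placement (Wonham, 1967).

## 3 Problem Setup

### 3.1 Learning Problem and Distributions

There are two groups $k\in\{0,1\}$, with sample sizes $n_k$. Group 1 has training proportion $p=n_1/(n_0+n_1)$ and target proportion $\pi$, where $0<p<\pi<1$.

**Assumption 3.1 (Gaussian quadratic model).** Up to terms free of $\theta\in\mathbb R^d$, the population and empirical group risks are
$$R_k(\theta)=(\theta-\theta_k)^\top H_k(\theta-\theta_k),\qquad \hat R_k(\theta)=(\theta-Y_k)^\top H_k(\theta-Y_k).$$
The $Y_k\sim N(\theta_k,V_k)$ are independent, and $(\theta_0,\theta_1)\in\mathbb R^{2d}$ is unknown. Any remaining data are independent of $(Y_0,Y_1)$, with a law free of the parameters. The matrices $H_k,V_k$ are known, diagonal and positive definite. Writing $H_\lambda=(1-\lambda)H_0+\lambda H_1$, we have $H_\pi=I$ and $\pi H_1V_1\succ(1-\pi)H_0V_0$.

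**Example 3.2 (Least squares).** Let group $k$ have any design $X_k$ of full column rank, with responses $N(X_k\theta_k,\sigma^2I)$ and $\sigma$ known. Its test covariates are drawn from the rows of $X_k$. Then $Y_k$ is the within-group least squares fit, $H_k=X_k^\top X_k/n_k$, and $V_k=\sigma^2H_k^{-1}/n_k$. A linear change of features diagonalizes both $H_k$ and makes $H_\pi=I$. The last condition of Assumption 3.1 reduces to $p<\pi$.

**Example 3.3 (Means).** Estimating a target mean vector, with common within-group covariance $\Sigma$, gives $H_k=I$ and $V_k=\Sigma/n_k$. A rotation makes $\Sigma$ diagonal.

### 3.2 Weighted ERM with a Tuned Weight

Let $\hat\theta_\lambda$ minimize $\hat R_\lambda=(1-\lambda)\hat R_0+\lambda\hat R_1$. The IW fit $\hat\theta_\pi$ is unbiased for the target optimum $\theta^*$. The *risk* of an estimator $\hat\theta$ is its expected excess target loss, $\mathbb E|\hat\theta-\theta^*|^2$.

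**Definition 3.4.** A *weight rule* is a measurable, possibly randomized, function $\hat\lambda\in[0,1]$ of the data. It is a *shrinkage rule* if $\hat\lambda\in[p,\pi]$. A rule is *safe* if its fit has risk at most that of IW for every $(\theta_0,\theta_1)$. It *dominates* IW if, in addition, the inequality is strict somewhere.

Half the difference of the group gradients at the IW fit is
$$D=\tfrac12(\nabla\hat R_0-\nabla\hat R_1)(\hat\theta_\pi)=H_0H_1(Y_1-Y_0).$$
Since $\nabla\hat R_{\pi-t}(\hat\theta_\pi)=2tD$,
$$\hat\theta_{\pi-t}=\hat\theta_\pi-tB_tD,\qquad B_t:=H_{\pi-t}^{-1}.\tag{1}$$
Put $\delta=\mathbb ED$, $\Omega=\operatorname{Cov}D$, and
$$Q:=\operatorname{Cov}(D,\hat\theta_\pi)=H_0H_1\big(\pi H_1V_1-(1-\pi)H_0V_0\big)=\operatorname{diag}(q_1,\dots,q_d).$$
Order the coordinates so that $q_1\ge\dots\ge q_d>0$.

In Example 3.3, $Q\propto\Sigma$. In Example 3.2, $q_i\propto\rho_i(1-\rho_i)$, where $\rho_i=\pi(H_1)_{ii}$ is group 1's share of the target second moment in direction $i$. Thus $q_i$ measures how evenly the groups share that direction.

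### 3.3 Fairness Constraints

The *disparity* of $\theta$ is $|a^\top\theta|$, for a known vector $a\ne0$. In Example 3.2, taking $a$ to be the difference of the group feature means gives the gap in mean predictions. This is the mean form of demographic parity (Calders et al., 2013). For $\varepsilon\ge0$, define
$$\hat\theta_{\lambda,\varepsilon}=\arg\min\{\hat R_\lambda(\theta):|a^\top\theta|\le\varepsilon\}.$$
The tolerance, like the weight, may be chosen from the data.

## 4 Theory: When Reweighting Is Safe

We first give a sufficient condition for a small correction to help, then an inequality that every safe rule obeys. The main theorem shows that the two meet.

### 4.1 Positive Divergence Gives a Safe Correction

**Lemma 4.1 (Safe corrections).** Let $t:\mathbb R^d\to\mathbb R$ and $f:\mathbb R^d\to\mathbb R^d$ be bounded and Lipschitz. Suppose that, for some $c>0$ and every $\delta$,
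$$\mathbb E\operatorname{div}(Qf)(D)\ \ge\ c\,\mathbb E\big[|f|^2+|\nabla t||f|+|t||\nabla f|\big](D)\ >\ 0.\tag{2}$$
Then for all sufficiently small $\alpha>0$, the function $g=\alpha B_{\alpha t}f$ satisfies
$$\Psi(\delta):=\mathbb E\big[|g|^2-2\operatorname{div}(Qg)\big](D)<0\quad\text{for every }\delta.$$
The risk of $\hat\theta_\pi-g(D)$ minus the risk of IW equals $\Psi(\delta)$.

By (1), the choice $f(x)=t(x)x$ gives the weight rule $\hat\lambda=\pi-\alpha t(D)$.

### 4.2 Safe Rules Obey an Energy Bound

A *mixture* is the convolution $m$ of the standard normal density with a finite nonzero measure. Write $u=(v,y)\in\mathbb R\times\mathbb R^{d-1}$, and call $m$ *regular* if $|\nabla_ym|\le|y|m$. Define
$$\mathcal E(m)=\int\frac{(u^\top Q\nabla m)^2}{|u|^2m}\,du,\qquad \mathcal E_-(m)=\int\frac{(u^\top Q\nabla m)_-^2}{|u|^2m}\,du,$$
where $x_-=\max(-x,0)$.

**Lemma 4.2 (Energy bound).** For every safe weight rule $\hat\lambda$, there are a constant $C$ and a function $\tau\ge0$ such that
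$$\int\tau(u)|u|^2m(u)\,du\le C\,\mathcal E(m)\quad\text{for all regular mixtures }m.\tag{3}$$
If $\tau=0$ almost everywhere, then $\hat\lambda=\pi$ almost surely. If $\hat\lambda\le\pi$, then (3) holds with $\mathcal E_-$ in place of $\mathcal E$.

### 4.3 Main Theorem: Two Polygon Conditions

Consider the conditions
$$q_1<q_2+\dots+q_d,\tag{P}$$
$$q_j<q_{j+1}+\dots+q_d\quad\text{for some }j.\tag{P$'$}$$
Condition (P) says that the $q_i$ are the side lengths of a nondegenerate polygon. Condition (P′) says that some of them are.

**Theorem 4.3 (Safe reweighting).** Under Assumption 3.1:

1. A shrinkage rule dominating IW exists if and only if (P) holds. If (P) fails, every safe rule with $\hat\lambda\le\pi$ equals $\pi$ almost surely.
2. A weight rule dominating IW exists if and only if (P′) holds. If (P′) fails, every safe weight rule equals $\pi$ almost surely.

In both parts, the dominating rule can be chosen to improve strictly at every parameter.

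*Proof sketch.* Under (P), take $t=(1+|x|^2)^{-1}$ in Lemma 4.1. Under (P′), use this function on coordinates $j,\dots,d$, and multiply it by a narrow Gaussian minus a wide Gaussian in the other coordinates. For the converses, we build mixtures that are nearly constant along the flow $\dot u=Qu$ and insert them in (3). The full proof is in Appendices A.3–A.5.

### 4.4 Consequence for Normal Means

**Corollary 4.4 (Scalar shrinkage).** Let $X\sim N(\theta,\operatorname{diag}(q_1,\dots,q_d))$, with squared error loss. Some estimator $(1-t(X))X$ with measurable $t\ge0$ dominates $X$ if and only if (P) holds. Some such estimator with real-valued $t$ dominates $X$ if and only if (P′) holds.

For instance, Tan (2015) uses the ten variances $(40,20,10,1,\dots,1)$ to illustrate the failure of the trace condition. They satisfy (P′), so a scalar multiplier can still dominate.

**Remark 4.5 (Overshooting can be necessary).** If (P′) holds and (P) fails, every dominating rule must sometimes give the underrepresented group *more* than its target weight. It must therefore move away from the training mixture on some samples.

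## 5 Fairness as a Second Correction

### 5.1 Fairness Alone Cannot Dominate

**Proposition 5.1.** If $\hat\theta_{\pi,\hat\varepsilon}$ is safe, it equals $\hat\theta_\pi$ almost surely. If $d\le2$, the same holds for every safe estimator.

### 5.2 Joint Tuning Dominates

**Theorem 5.2 (Joint tuning).** Let $d\ge3$, and suppose $a_j\ne0$ for some $j\ge2$. There are a shrinkage rule $\hat\lambda$ and a data-driven tolerance $\hat\varepsilon$ such that $\tilde\theta=\hat\theta_{\hat\lambda,\hat\varepsilon}$ has the following properties.

1. On every sample, $|a^\top\tilde\theta|\le|a^\top\hat\theta_\pi|$. With positive probability the inequality is strict and the constraint has a positive Lagrange multiplier.
2. At every $(\theta_0,\theta_1)$, the risk of $\tilde\theta$ is strictly below that of IW. The gain is at least a positive function of $\theta_1-\theta_0$ alone.

*Proof sketch.* The constraint adds a multiple of $a$ to the correction $tD$. Making that multiple proportional to $tD_j$ raises the eigenvalue $q_j$ to just above $q_1$, and the new spectrum satisfies (P). We apply the correction only on a cone where the multiplier has the sign required of a fairness constraint. The cone is invariant under the new flow, so the cutoff contributes no negative divergence. The full proof is in Appendix A.8.

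Adding a common vector to $\theta_0$ and $\theta_1$ leaves the guaranteed gain unchanged. It can make the population price of exact parity, $(a^\top\theta^*)^2/|a|^2$, arbitrarily large. The gain therefore does not require the target optimum to be nearly fair.

### 5.3 Consequence for the Evaluation Protocol

**Corollary 5.3.** In the setting of Theorem 5.2, suppose (P) fails. Then every shrinkage baseline is either worse than IW at some parameter or worse than the constrained fit $\tilde\theta$ at every parameter. If (P′) fails, this holds for every weight rule.

*Proof.* By Theorem 4.3, a safe baseline equals IW. Apply Theorem 5.2. ∎

## 6 Practical Implementation

### 6.1 Checking a Design

In least squares, (P) and (P′) can be checked before any labels are seen. The table shows which forms of tuning can dominate IW for three designs. The last column assumes that $a$ satisfies the condition of Theorem 5.2.

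| Shares $\rho$ | Spectrum, up to scale | Tolerance only | Shrinkage | Any weight | Shrinkage and tolerance |
|---|---|---|---|---|---|
| $(.5,.3,.2)$ | $(.25,.21,.16)$ | no | yes | yes | yes |
| $(.5,.05,.05,.05)$ | $(.25,.0475,.0475,.0475)$ | no | no | yes | yes |
| $(.5,.1,.1)$ | $(.25,.09,.09)$ | no | no | no | yes |

### 6.2 The Joint Rule

**Algorithm 1.** The constant $\alpha>0$ is small and depends only on the known model quantities.

1. Flip coordinate signs so that all $a_i\ge0$. Choose $j\ge2$ with $a_j>0$.
2. Set $\bar q=q_1+q_d/2$ and $\kappa=(\bar q-q_j)/(q_ja_j)$.
3. Define $\ell_j(x)=x_j$, and $\ell_i(x)=x_i-\kappa q_ia_ix_j/(\bar q-q_i)$ for $i\ne j$. Let
$$t(x)=\frac{\prod_{i=1}^d\min\{1,\ell_i(x)_+\}}{1+|\ell(x)|^2}.$$
4. Compute $U=\hat\theta_\pi-Q\Omega^{-1}D$. Set $S=1$ if $a^\top U\ge0$, and $S=-1$ otherwise.
5. Output
$$\hat\lambda=\pi-\alpha t(SD),\qquad \tilde\theta=\hat\theta_{\hat\lambda}-\alpha\kappa\,t(SD)\,D_j\,H_{\hat\lambda}^{-1}a,\qquad \hat\varepsilon=|a^\top\tilde\theta|.$$

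## 7 Discussion and Limitations

**What the negative results mean.** When (P) fails, cross-validated shrinkage can still help when the groups are similar. It must then hurt for some other pair of groups, and no change of selection method removes this cost.

**What the positive results mean.** We have not optimized the gains, and they may be small. The tolerance in Theorem 5.2 depends on the data. The theorem does not say that a prescribed level of parity is free.

**Limitations.** We assume quadratic risks, Gaussian noise and known covariances. The impossibility results remain true when the covariances are unknown, since one may fix them. We make no claim for classification losses. We also do not characterize joint tuning when (P) fails and $a$ lies on the first coordinate axis.

## 8 Conclusion

Whether a tuned population correction can be trusted on every population is decided by a spectrum. Shrinkage needs all the eigenvalues to form a polygon, and unrestricted two-group reweighting needs some of them to. Adding a generic parity constraint reduces the requirement to $d\ge3$. Insisting that representation be safely fixed before fairness is considered can therefore forfeit an improvement available to joint tuning.

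## Impact Statement

These results concern accuracy comparisons between training procedures. A tolerance chosen to lower risk should not replace one required on ethical or legal grounds.

## Appendix A: Proofs of Main Results

Write $\varphi_s$ for the $N(0,sI)$ density in the relevant dimension, $\varphi=\varphi_1$, and $T=\operatorname{tr}Q$. On $[\pi-1,\pi]$, the diagonal entries $b_i(t)$ of $B_t$ are smooth and bounded away from zero and infinity, with $b_i(0)=1$.

Let $V=\operatorname{Cov}\hat\theta_\pi$. We use two residuals:

- $U=\hat\theta_\pi-Q\Omega^{-1}D$ is independent of $D$ and has diagonal covariance.
- $Z=D-QV^{-1}\hat\theta_\pi$ is independent of $\hat\theta_\pi$.

Each of $(\hat\theta_\pi,D)$, $(\hat\theta_\pi,Z)$ and $(D,Z)$ is an invertible linear image of $(Y_0,Y_1)$. Their means therefore range over all of $\mathbb R^{2d}$.

### A.1 Proof of Lemma 4.1

We have $\hat\theta_\pi-\theta^*=(U-\mathbb EU)+Q\Omega^{-1}(D-\delta)$. Independence and Gaussian integration by parts give
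$$\mathbb E\,g(D)^\top(\hat\theta_\pi-\theta^*)=\mathbb E\operatorname{div}(Qg)(D).$$
Hence the risk difference is $\Psi(\delta)$. Next,
$$\operatorname{div}(Qg)-\alpha\operatorname{div}(Qf)=\alpha\sum_iq_i\big[\alpha b_i'(\alpha t)f_i\,\partial_it+(b_i(\alpha t)-1)\partial_if_i\big].$$
Its absolute value is at most $C\alpha^2(|\nabla t||f|+|t||\nabla f|)$. Also $|g|^2\le C\alpha^2|f|^2$. By (2),
$$\Psi(\delta)\le(-2\alpha+C'\alpha^2)\,\mathbb E\operatorname{div}(Qf)(D),$$
with $C'$ independent of $\delta$. This is negative for small $\alpha$. ∎

### A.2 Proof of Lemma 4.2

Let $t=\pi-\hat\lambda$ and $g=tB_tD$. These are functions of $(D,Z)$ and auxiliary randomness. Safety implies $\mathbb E|g|^2\le4\operatorname{tr}V$ at every parameter, which justifies the uses of Fubini's theorem below.

Let $P(x,z)$ be the density of $(D,Z)$. It is the $N(\theta^*,V)$ density at $\hat\theta_\pi=VQ^{-1}(x-z)$, multiplied by a function of $z$. Thus $(\hat\theta_\pi-\theta^*)P=-Q\nabla_xP$. After averaging over the auxiliary randomness, safety reads
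$$\iint\big(|g|^2P+2g^\top Q\nabla_xP\big)\,dx\,dz\le0.\tag{4}$$

Both sides of (3) are homogeneous in $m$, so let $m=\varphi*\mu$ with $\mu$ a probability measure. Choose $\beta$ with $\beta^2I\succeq\operatorname{Cov}(D,Z)$, where the right side is the joint covariance matrix. Give the mean of $(D,Z)$ the prior
$$(\beta\vartheta,0)+N\big(0,\beta^2I-\operatorname{Cov}(D,Z)\big),\qquad\vartheta\sim\mu,$$
with the two summands independent. Marginally, $u=D/\beta$ has density $m$ and is independent of $Z\sim N(0,\beta^2I)$.

Let $\bar{\mathbb E}$ average over this $Z$ and the auxiliary randomness, and set $\tau(u)=\bar{\mathbb E}t^2$. This function does not depend on $m$. If it vanishes almost everywhere, then $t=0$ almost surely. Averaging (4) over the prior gives
$$\int\bar{\mathbb E}\big[\beta^2t^2|B_tu|^2m+2t\,u^\top QB_t\nabla m\big]\,du\le0.$$
By regularity,
$$\big|u^\top QB_t\nabla m-b_1(t)\,u^\top Q\nabla m\big|=\Big|\sum_{i\ge2}(b_i(t)-b_1(t))q_iu_i\partial_im\Big|\le C_0|t||u|^2m,$$
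where $C_0$ depends only on the model. Fix $\beta$ large enough that also $\beta^2\min_{i,t}b_i(t)^2\ge2C_0+1$. Then
$$\int\tau|u|^2m\le-2\int\bar{\mathbb E}[t\,b_1(t)]\;u^\top Q\nabla m\le C\int\sqrt\tau\,|u^\top Q\nabla m|.$$
The left side is finite, so Cauchy–Schwarz yields (3). If $t\ge0$, the last absolute value can be replaced by the negative part. ∎

### A.3 Proof of Theorem 4.3: Dominating Rules

Take $f=t(x)x$, so that $\operatorname{div}(Qf)=Tt+x^\top Q\nabla t$.

**Under (P).** For $t=(1+|x|^2)^{-1}$, we have $\operatorname{div}(Qf)\ge(T-2q_1)t>0$. The bracket in (2) is at most $Ct$. Lemma 4.1 applies, and $\pi-\alpha t\in[p,\pi]$ for small $\alpha$.

**Under (P′).** We may assume $j\ge2$. Write $\Omega^{-1/2}x=(y,z)$, where $y$ contains the first $j-1$ coordinates. This diagonal rescaling leaves the operator $x^\top Q\nabla$ unchanged. Under the law of $D$, the blocks are independent, and $y\sim N(\xi,I)$ for some $\xi$.

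Let $Q_y,Q_z$ be the corresponding blocks of $Q$, with traces $T_y,T_z$. By (P′), $\zeta_0:=T_z-2q_j>0$. For small $\eta\in(0,1/2]$, set
$$t=h(y)\gamma(z),\qquad h=\eta^{-1/2}\varphi_\eta-\varphi_1,\qquad\gamma=(1+|z|^2)^{-1}.$$
Pointwise, $\zeta_0\gamma\le\operatorname{div}_z(\gamma Q_zz)\le T_z\gamma$. Therefore, for some $\zeta\in[\zeta_0,T_z]$ depending on $\delta$,
$$\mathbb E\operatorname{div}(Qf)=(\mathbb E\gamma)\,M,\qquad M=\mathbb E\operatorname{div}_y(hQ_yy)+\zeta\,\mathbb Eh.$$

Put $\omega=\xi^\top Q_y\xi$. The identities $\mathbb E\varphi_s(y)=\varphi_{1+s}(\xi)$ and $y\varphi_s=-s\nabla\varphi_s$ give
$$\mathbb E\operatorname{div}_y(\varphi_sQ_yy)=s\Big[\frac{T_y}{1+s}-\frac{\omega}{(1+s)^2}\Big]\varphi_{1+s}(\xi).$$
Hence
$$M\ge\eta^{-1/2}\zeta_0\,\varphi_{1+\eta}(\xi)-\eta^{1/2}\omega\,\varphi_{1+\eta}(\xi)+(\omega/4-T)\,\varphi_2(\xi).$$
The ratio $\omega\varphi_{1+\eta}/\varphi_2$ is bounded uniformly in $\xi$ and $\eta\le1/2$. So for small $\eta$, the middle term is at least $-T\varphi_2(\xi)$ for all $\xi$. On $\{\omega\ge12T\}$, this gives $M\ge T\varphi_2(\xi)$. On the compact set $\{\omega\le12T\}$, the first term is at least $3T\varphi_2(\xi)$ for small $\eta$, and the same bound follows. Fix such an $\eta$. Then
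$$\mathbb E\operatorname{div}(Qf)\ge T\,\mathbb E[\gamma(z)\varphi_1(y)]\quad\text{for every }\delta.$$

Finally, $|t|+|\nabla t|\le C\gamma\,(1+|y|)\varphi_1(y)$ and $\gamma\,(1+|x|^2)\le C(1+|y|^2)$. The bracket in (2) is thus at most $C\gamma\,(1+|y|)^4\varphi_1(y)^2\le C'\gamma\varphi_1(y)$. Lemma 4.1 applies, and $\pi-\alpha t\in[0,1]$ for small $\alpha$. ∎

### A.4 Proof of Theorem 4.3: Necessity of (P′)

**Peaked mixtures.** Call a mixture *peaked* if it attains its maximum at the origin. For any mixture $\psi$, Jensen's inequality applied to the posterior at $y$ gives
$$\psi(y+h)\ge\psi(y)\exp\big(h^\top\nabla\log\psi(y)-|h|^2/2\big).$$
For peaked $\psi$, apply this first at the origin, and then at $y$ with $h=\nabla\log\psi(y)$. We obtain
$$\psi(y)\ge\psi(0)e^{-|y|^2/2},\qquad|\nabla\log\psi(y)|^2\le2\log\frac{\psi(0)}{\psi(y)}\le|y|^2.\tag{5}$$

**Adding a coordinate.** Rescaling $Q$ multiplies both energies by a constant, so take $q_1=1$. Let $Q'=\operatorname{diag}(q_2,\dots,q_d)$, and suppose $T':=\operatorname{tr}Q'\le1$. Given a peaked mixture $\psi$ on $\mathbb R^{d-1}$, define for $s\in\mathbb R$
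$$r=\max(1,|s|),\qquad\psi_s(y)=\psi(r^{-Q'}y),\qquad J_s=y^\top Q'\nabla\psi_s.$$
A normal density with covariance $r^{2Q'}\succeq I$ is a mixture. Hence $\psi_s$ is a peaked mixture, with mass $r^{T'}\int\psi\le r\int\psi$. Also, $\partial_s\psi_s=-J_s/s$ for $|s|>1$, and $\partial_s\psi_s=0$ for $|s|<1$.

For a nonzero, compactly supported Lipschitz function $w\ge0$, put
$$m(v,y)=\int\varphi(v-s)\,w(s)\,\psi_s(y)\,ds.\tag{6}$$
This is a mixture, and it is regular by (5). Differentiating the convolution gives
$$u^\top Q\nabla m=\int\varphi(v-s)\big[v\,w'\psi_s+w\,e(v,s)J_s\big]\,ds,\tag{7}$$
where $e(v,s)=1$ for $|s|<1$ and $e(v,s)=(s-v)/s$ for $|s|>1$. In both cases, $\int e(v,s)^2\varphi(v-s)\,dv=r^{-2}$.

For $L>1$, we use the cutoff
$$\chi(s)=\Big(1-\frac{\log r}{\log L}\Big)_+,\qquad\int\chi'(s)^2\,r\,ds=\frac{2}{\log L}.$$

**Claim.** *If (P′) fails, there are regular peaked mixtures with $\mathcal E(m)/m(0)$ arbitrarily small.*

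We use induction on $d$. For $d=1$, the mixture $m=e^{-u^2/(2L^2)}$ has energy $\sqrt{2\pi}\,q_1^2/L$, where $\pi$ here is the usual constant.

For $d\ge2$, we have $T'\le1$, and (P′) also fails for $Q'$. Let $\psi$ be given by the inductive hypothesis, normalized by $\psi(0)=1$. Write $\mathcal E'(\psi)$ for its energy with respect to $Q'$. Take $w=\chi^2$ in (6). Since $w$ is even and unimodal,
$$m(v,y)\le(\varphi*w)(v)\le(\varphi*w)(0)=m(0),$$
so $m$ is peaked. Since $w=1$ on $[-1,1]$, we have $m(0)\ge1/2$. Cauchy–Schwarz in (7) gives
$$\frac{(u^\top Q\nabla m)^2}{m}\le\int\varphi(v-s)\Big[8v^2\chi'^2\psi_s+2e^2\frac{J_s^2}{\psi_s}\Big]ds.$$
Divide by $|u|^2$ and integrate, using $|u|\ge|v|$ in the first term and $|u|\ge|y|$ in the second. The substitution $y\mapsto r^{Q'}y$ shows that
$$\int\frac{J_s^2}{|y|^2\psi_s}\,dy\le r^{T'-2q_d}\,\mathcal E'(\psi).$$
Since $\int r^{T'-2q_d-2}\,ds\le\int r^{-1-2q_d}\,ds=2+1/q_d$, we conclude that
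$$\mathcal E(m)\le\frac{16\int\psi}{\log L}+\Big(4+\frac2{q_d}\Big)\mathcal E'(\psi).$$
Choosing $\psi$ first and $L$ second proves the claim.

For any safe rule, (3) and (5) now give
$$\int\tau(u)|u|^2e^{-|u|^2/2}\,du\le C\,\mathcal E(m)/m(0).$$
The right side can be made arbitrarily small. Thus $\tau=0$ almost everywhere, and $\hat\lambda=\pi$ almost surely. ∎

### A.5 Proof of Theorem 4.3: Necessity of (P)

Let $\hat\lambda\le\pi$ be safe, and suppose (P) fails. The case $d\le2$ is covered by A.4, so let $d\ge3$. We keep the notation of A.4, with $q_1=1$ and $T'\le1$. This time the prior is placed far out along the first axis.

Let $F$ be the convolution of $\varphi$ with $s\mapsto(1+s^2)^{-1}$ on $\mathbb R$. It is even and unimodal. It satisfies $F(y)\asymp(1+|y|)^{-2}$ and $|F^{(i)}(y)|\le C(1+|y|)^{-2-i}$ for $i=1,2$. Take $\psi(y)=\prod_iF(y_i)$, which is a peaked mixture. For some constant $K>0$ and all $s>1$,
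$$\psi\le\psi_s\le\psi(0),\qquad|\partial_s\psi_s|\le K\psi_s/s,\qquad|\partial_s^2\psi_s|\le K\psi_s/s^2.$$

Fix $\eta\in(0,1)$ and set $c=2K/\eta$. For $L>A\ge\max(c,4)$, use $w=w_0\chi^2$ in (6), where $w_0=0$ on $(-\infty,A]$ and
$$w_0(s)=\min\{1,(s-A)/\eta\}^2\,e^{-c/s}\quad\text{for }s>A.$$
From here on, constants may depend on $\eta$ but not on $A$ or $L$. For almost every $s>A$,
$$c\,w_0/s^2\le w_0'\le C\sqrt{w_0}.$$

**The energy is small.** On the support of $w$, we have $eJ_s=(v-s)\partial_s\psi_s$. Since $(v-s)\varphi(v-s)=\partial_s\varphi(v-s)$, integration by parts in (7) gives
$$u^\top Q\nabla m=\int\varphi(v-s)\Big\{\chi^2\big[w_0'(v\psi_s-\partial_s\psi_s)-w_0\partial_s^2\psi_s\big]+2\chi\chi'w_0(v\psi_s-\partial_s\psi_s)\Big\}ds.$$
If $v\ge\eta$ and $s\ge A$, then $v\psi_s-\partial_s\psi_s\ge\eta\psi_s/2$. The square bracket is then at least $(c\eta/2-K)w_0\psi_s/s^2=0$. Therefore
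$$(u^\top Q\nabla m)_-\le C(1+|v|)\int_A^\infty\varphi(v-s)\sqrt w\,\psi_s\,\big(|\chi'|+\mathbf 1\{v<\eta\}\big)\,ds.$$
By Cauchy–Schwarz,
$$\mathcal E_-(m)\le C\int_A^\infty\!\!\int\frac{1+v^2}{|u|^2}\,\varphi(v-s)\,\psi_s(y)\,\big(\chi'(s)^2+\mathbf 1\{v<\eta\}\big)\,du\,ds.$$

Now $(1+v^2)/|u|^2\le2+|u|^{-2}\mathbf 1\{|u|\le1\}$, and the last term is integrable because $d\ge3$. The function $\psi_s$ is uniformly bounded and has mass at most $Cs$. Over $v<\eta$, both the supremum and the integral of $\varphi(v-s)$ are at most $e^{-(s-\eta)^2/2}$. Hence
$$\mathcal E_-(m)\le C\int_A^\infty s\big(\chi'(s)^2+e^{-(s-\eta)^2/2}\big)ds\le\frac{C}{\log L}+Ce^{-(A-\eta)^2/2}.$$

**The mixture is much larger.** As $L\to\infty$, $m$ increases to a limit $m_\infty$. Keeping only $s\in[A+\eta,A+2\eta]$ in (6) gives
$$m_\infty(v,y)\ge\eta e^{-1}\varphi(A-2\eta)\,\psi(y)\quad\text{for }4\eta\le v\le A.$$
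Lemma 4.2 and monotone convergence yield
$$\int_{4\eta\le v\le A}\tau(u)|u|^2\psi(y)\,du\le C\exp\Big(\frac{(A-2\eta)^2-(A-\eta)^2}{2}\Big)\le Ce^{-\eta A}.$$
Letting $A\to\infty$ shows that $\tau=0$ almost everywhere on $\{v\ge4\eta\}$. The reflected mixtures $m(-v,y)$ give the same conclusion on $\{v\le-4\eta\}$. Since $\eta$ is arbitrary, $\hat\lambda=\pi$ almost surely. ∎

### A.6 Proof of Corollary 4.4

In Example 3.3, choose $\Sigma$ so that $\Omega$ is the given covariance. Then $Q=(\pi-p)\Omega$, and the polygon conditions are unaffected by this scaling. By the decomposition in A.1, the rule $\hat\lambda=\pi-(\pi-p)t(D)$ has risk difference
$$(\pi-p)^2\big(\mathbb E|(1-t(D))D-\delta|^2-\mathbb E|D-\delta|^2\big).$$
The restriction $\hat\lambda\in[0,1]$ entered A.2 only through the bounds on $B_t$. Here $B_t=I$ for all real $t$, so that restriction can be dropped. The result follows from A.3–A.5. ∎

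### A.7 Proof of Proposition 5.1

We use the following classical fact (Blyth, 1951; Stein, 1956). In dimension at most two, a normal vector with known nonsingular covariance is admissible for its mean under positive definite quadratic loss. By strict convexity, any possibly randomized estimator with no larger risk equals that vector almost surely, since otherwise their average would be strictly better.

Fix $\mathbb EZ=0$, so that $Z$ becomes auxiliary randomness. The statement for $d\le2$ follows at once.

For the first statement, $\hat\theta_{\pi,\hat\varepsilon}-\hat\theta_\pi$ is a multiple of $a$. The risk difference is therefore $|a|^{-2}$ times the risk difference for estimating $a^\top\theta^*$. On the submodel $\theta^*\in\operatorname{span}(Va)$, the scalar $a^\top\hat\theta_\pi$ is sufficient. The one-dimensional fact gives $a^\top\hat\theta_{\pi,\hat\varepsilon}=a^\top\hat\theta_\pi$ almost surely, so the two fits coincide. ∎

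### A.8 Proof of Theorem 5.2

Use the notation of Algorithm 1. Put $f(x)=t(x)(x+\kappa x_ja)$ and $g=\alpha B_{\alpha t}f$. By (1),
$$\tilde\theta=\hat\theta_\pi-S\,g(SD).$$
Since $0\le t\le1$, we have $\hat\lambda\in[p,\pi]$ when $\alpha\le\pi-p$. If $t(x)>0$, then all $\ell_i(x)>0$, and hence all $x_i>0$. In particular, $g$ has nonnegative coordinates everywhere.

**Step 1: positive divergence.** Let $Nx=Q(x+\kappa x_ja)$. Direct substitution gives
$$\ell_j(Nx)=\bar q\,\ell_j(x),\qquad\ell_i(Nx)=q_i\ell_i(x)\quad(i\ne j).$$
So the numerator of $t$ is nondecreasing along the flow $\dot x=Nx$. The logarithmic derivative of its denominator along the flow is at most $2\bar q$. Almost everywhere, therefore,
$$\operatorname{div}(Qf)\ge(\operatorname{tr}N-2\bar q)\,t=\Big(\sum_{i\ne j}q_i-\bar q\Big)t\ge\frac{q_d}{2}\,t.$$
The last step uses an index outside $\{1,j\}$, which exists because $d\ge3$.

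The linear map $\ell$ is invertible, so $t+|\nabla t|\le C/(1+|x|^2)$. The bracket in (2) is thus at most $Ct$. Lemma 4.1 gives $\Psi(\delta)<0$ for all $\delta$ when $\alpha$ is small.

**Step 2: the output is a constrained fit with no larger disparity.** Put $x=SD$. If $t(x)=0$, then $\hat\lambda=\pi$ and $\tilde\theta=\hat\theta_\pi=\hat\theta_{\pi,\hat\varepsilon}$.

Suppose $t(x)>0$, an event of positive probability. Then
$$S\,a^\top\hat\theta_\pi=|a^\top U|+a^\top Q\Omega^{-1}x.$$
Since $x_j\le a^\top x/a_j$, for small $\alpha$ not depending on $x$ we have
$$0<a^\top g(x)\le C\alpha\,a^\top x\le\tfrac12a^\top Q\Omega^{-1}x.$$
It follows that $0<S\,a^\top\tilde\theta<S\,a^\top\hat\theta_\pi$, so the disparity strictly decreases. Moreover,
$$\nabla\hat R_{\hat\lambda}(\tilde\theta)=-2\alpha\kappa\,t(x)\,x_j\,Sa.$$
This is the optimality condition for minimizing the strictly convex function $\hat R_{\hat\lambda}$ subject to $|a^\top\theta|\le\hat\varepsilon$, with positive multiplier $2\alpha\kappa t(x)x_j$. Hence $\tilde\theta=\hat\theta_{\hat\lambda,\hat\varepsilon}$.

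**Step 3: risk.** The sign $S$ depends only on $U$, so given $U$ we have $SD\sim N(S\delta,\Omega)$. As in A.1, the risk difference equals
$$\mathbb E\Psi(S\delta)-2\,\mathbb E\big[S\,g(SD)^\top(U-\mathbb EU)\big].$$
By independence, the second expectation is
$$\big(\mathbb Eg(D)+\mathbb Eg(-D)\big)^\top\,\mathbb E\big[(U-\mathbb EU)\mathbf 1\{a^\top U\ge0\}\big].$$
The first vector has nonnegative entries. By Gaussian regression on $a^\top U$, the second is a nonnegative multiple of $\operatorname{Cov}(U)a$. Its entries are also nonnegative, because $\operatorname{Cov}(U)$ is diagonal. The risk difference is therefore at most
$$\max\{\Psi(\delta),\Psi(-\delta)\}<0.$$
This bound depends on the parameters only through $\delta=H_0H_1(\theta_1-\theta_0)$. ∎

## Appendix B: Multi-Group Extension

Consider Example 3.3 with $G\ge3$ groups, independent $Y_k\sim N(\theta_k,\Sigma/n_k)$, and $\hat\theta_{\boldsymbol\lambda}=\sum_k\lambda_kY_k$. Let the target mixture $\boldsymbol\pi$ and training mixture $\mathbf p$ be distinct and have positive entries. Asiaee and Aryan (2026) propose weights on the segment joining them.

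**Theorem B.1 (Three or more groups).** A rule taking values on this segment can dominate IW if and only if the eigenvalues of $\Sigma$ satisfy (P). A rule taking values in the whole simplex can dominate IW if and only if $d\ge3$.

*Proof.* Put $D=\hat\theta_{\boldsymbol\pi}-\hat\theta_{\mathbf p}$. Then
$$Q=\Omega=\Sigma\sum_k(\pi_k-p_k)^2/n_k.$$
The vectors $\mathbf w$ with $\sum_kw_k=\sum_kw_k\pi_k/n_k=0$ form a space of dimension $G-2$. Their contrasts $\sum_kw_kY_k$ are independent of $(\hat\theta_{\boldsymbol\pi},D)$. A basis of contrasts, together with this pair, is an invertible linear image of $(Y_k)_k$.

A segment rule has fit $\hat\theta_{\boldsymbol\pi}-tD$ with $0\le t\le1$. Under (P), the rule of A.3 applies with $B_t=I$. For the converse, fix the means of all contrasts at zero. The contrasts become auxiliary randomness, while the mean of $(\hat\theta_{\boldsymbol\pi},D)$ remains free. Sections A.2 and A.5 then apply unchanged. The same reduction and A.7 rule out any dominating estimator when $d\le2$.

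Now let $d\ge3$. Fix a nonzero $\mathbf w$ as above, and put $W=\sum_kw_kY_k$. On the event $W\in[1,2]^d$, construct $\kappa$ and $t$ as in Algorithm 1 with $a=W$ and $j=2$, and set
$$\hat{\boldsymbol\lambda}=\boldsymbol\pi-\alpha\,t(D)\,(\boldsymbol\pi-\mathbf p+\kappa D_2\mathbf w).$$
Off this event, use $\boldsymbol\pi$. The quantities $\kappa$, $t(x)$ and $t(x)x_2$ are uniformly bounded, so $\hat{\boldsymbol\lambda}$ lies in the simplex for small $\alpha$.

On the event, the fit is $\hat\theta_{\boldsymbol\pi}-\alpha t(D)(D+\kappa D_2W)$. The constants in Step 1 of A.8 are uniform over $a\in[1,2]^d$. A single small $\alpha$ therefore makes the risk difference, conditional on $W$, strictly negative throughout the event. The event has positive probability at every parameter, so the rule dominates IW. ∎
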